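\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\hU}{\mathsf U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bH}{\mathbf H}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\title[LSD of products of truncated random circuits]{Limiting spectral distribution of products of truncated random quantum circuits with one large site or weak gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider $k$ independent one-dimensional brickwork random circuits on $\ell$ qubits, whose depth is at least a sufficiently large power of $\ell$. Suppose either that the gates are Haar distributed and the first site contains at least $C\log\ell$ qubits, or that all sites are single qubits and the gates are uniform random rotations of size $\ell^{-\beta}$, with $\beta$ a large constant. For fixed $k$, we show that a product of proportional corners of these matrices has almost surely the same limiting spectral distribution as a product of truncated Haar unitary matrices. More generally, we prove the single ring theorem for these circuits. The matrices have size $n=2^\ell$, and may depend on only $(\log n)^{O(1)}$ random parameters.
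\end{abstract}

\maketitle

\section{Introduction and main results}

Write $\mathcal U_n$ for the unitary group of $\C^n$, and $\hU$ for a Haar distributed element of it. The \emph{empirical spectral distribution} (ESD) of an $n\times n$ matrix gives mass $1/n$ to each eigenvalue. When the ESDs of a sequence of random matrices converge weakly, almost surely, to a non-random measure, we call that measure the \emph{limiting spectral distribution} (LSD).

The LSD of a proportional corner of $\hU$ was found by \.Zyczkowski and Sommers \cite{ZS}, who used it to model resonances of open chaotic systems; see also \cite{PR}. Products of independent corners were treated through their joint eigenvalue density in \cite{ARRS}. Adhikari and Bose \cite{AB} obtained the LSD of such products, with rectangular factors, as a Brown measure.

In physical applications $\hU$ stands in for an evolution generated by local interactions. For example, products of truncated Haar unitaries are used in \cite{BSC} as a model of monitored quantum circuits, in the expectation that local circuits behave in the same way. We prove that, for the LSD, this is so in two classes of local circuits.

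Let $n=2^\ell$ and $\C^n=(\C^2)^{\otimes\ell}$. Divide the $\ell$ qubits into $N\ge2$ non-empty consecutive groups, called \emph{sites}. A \emph{gate} is a unitary acting on two adjacent sites. A \emph{layer} consists of gates on the pairs of sites $(1,2),(3,4),\ldots$, followed by gates on $(2,3),(4,5),\ldots$. A \emph{circuit of depth $T$} is a product of $T$ layers. In a random circuit the gates are independent and of one of two kinds.
\begin{itemize}
\item \emph{Haar gates}: each gate is Haar distributed. In this case we put $\beta=0$.
\item \emph{Weak gates}: each site is one qubit and each gate is $e^{iH}$, where $H$ is uniform on the set of Hermitian $4\times4$ matrices of operator norm at most $\epsilon=\ell^{-\beta}$. Here $\beta>0$ is fixed.
\end{itemize}
Let $C_0$ be a sufficiently large absolute constant. We call a random circuit \emph{admissible} if $T\ge\ell^{C_0+2\beta}$ and one of the following holds.
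\begin{itemize}
\item[(H)] The gates are Haar, and the first site has at least $C_0\log_2\ell$ qubits.
\item[(W)] The gates are weak, and $\beta\ge C_0$.
\end{itemize}
Case (H) contains the usual Haar brickwork circuit whose local dimension is a power of two and at least $\ell^{C_0}$. It also contains a chain of qubits with a single larger site at one end. Case (W) is a discrete-time version of a noisy spin chain.

Limits are taken as $\ell\to\infty$. The joint law of the matrices for different $\ell$ is arbitrary.

\begin{theorem}\label{thm:product}
Fix $k\ge1$. Let $U^{(1)},\ldots,U^{(k)}$ be independent admissible circuits on $\ell$ qubits. Let $n_1=n_{k+1}=\min_i n_i$ and $n/n_i\to\alpha_i\in(1,\infty)$, and let $A_i$ be the upper left $n_i\times n_{i+1}$ block of $U^{(i)}$. Then $A_1\cdots A_k$ has the LSD $\mu_k$, the rotation invariant probability measure with
\[
\mu_k\bigl(\{z:|z|\le S(w)^{-1/2}\}\bigr)=1+w\quad(-1<w<0),\qquad
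S(w)=\prod_{i=1}^k\frac{\alpha_i(\alpha_1+w)}{\alpha_1+\alpha_iw}.
\]
\end{theorem}

This is the measure found in \cite{AB} for Haar unitary matrices. Theorem \ref{thm:product} follows from a single ring theorem for circuits.

\begin{theorem}\label{thm:ring}
Let $U_n$ be an admissible circuit. Let $B_n$ be an $n\times n$ matrix, independent of $U_n$, whose norm is bounded by a constant. Suppose that the empirical distribution of the singular values of $B_n$ converges almost surely to a non-random measure $\nu$. Then the LSD of $B_nU_n$ is the Brown measure of $bu$, where $b\ge0$ has distribution $\nu$ and $u$ is a Haar unitary element $*$-free from $b$.
\end{theorem}

No invertibility of $B_n$ and no regularity of $\nu$ is required. For square blocks the limit in Theorem \ref{thm:product} is explicit.

\begin{corollary}\label{cor:square}
In Theorem \ref{thm:product}, let $\alpha_1=\cdots=\alpha_k=\alpha$. Then
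\[
\mu_k(\{z:|z|\le t\})=\frac{(\alpha-1)t^{2/k}}{1-t^{2/k}},\qquad0\le t\le\alpha^{-k/2}.
\]
In particular, the LSD of one truncated admissible circuit has the \.Zyczkowski--Sommers density $(\alpha-1)\pi^{-1}(1-|z|^2)^{-2}$ on the disk $|z|\le\alpha^{-1/2}$.
\end{corollary}

For Haar unitary matrices, the single ring theorem is due to Guionnet, Krishnapur and Zeitouni \cite{GKZ}. Its hypotheses were weakened by Rudelson and Vershynin \cite{RV} and by Ho and Zhong \cite{HZ}. Convergence to the Brown measure has recently been proved for polynomials in Ginibre and GUE matrices \cite{Han,CKMYZ} and for random regular digraphs \cite{HH}. All these models involve at least of the order of $n$ random choices, as does the economical regularizing perturbation of \cite{CDDR}. An admissible circuit can have $(\log n)^{O(1)}$ parameters, and its law is then singular with respect to Haar measure.

Circuits of polynomial depth reproduce polynomially many Haar moments, by a theorem of Brand\~ao, Harrow and Horodecki \cite{BHH}; see \cite{BH} for the optimal spectral gap. The distribution of a single output probability is also known to be close to the Haar one \cite{Hung,SH}. Such information does not locate the eigenvalues of a non-normal matrix. The cyclic and nilpotent shifts, for instance, have the same limiting $*$-moments and different LSDs. We know of no earlier proof of an LSD for truncations of local circuits of polynomial depth. Our argument does not cover Haar gates when every site is a single qubit.

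The difficulty is to bound $|\det(z-BU)|$ from below. We show that its typical value is nearly as large as its value at any nearby choice of gates. Here ``nearby'' means in rank for (H), and in norm for (W). It then suffices to \emph{construct} one nearby choice for which there are no extremely small singular values. In case (H) we reserve a few states of the first site as a workspace, and use the circuit's own remaining gates to carry out the required correction there.

Several ingredients have known sources. Perturbing a Haar matrix without changing its law is the starting point of \cite{RV}, and regularization by small perturbations goes back to \cite{Sniady}. Lemma \ref{lem:cartan} is a classical estimate of Cartan type, which we use along rays as in \cite{BG}; a related small-ball inequality on the unitary group is in \cite{AHS}. The workspace implements a linear combination of unitaries, as in \cite{CW}. Lemma \ref{lem:hautus} is a quantitative form of the controllability and observability tests of \cite{Hautus}. Raising the rank step by step is familiar from algorithms for matrix spaces \cite{BJP}.

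\section{Preliminaries}

We refer to \cite{NS} for freeness. Let $(\mathcal A,\varphi)$ be a von Neumann algebra with a faithful normal tracial state. A unitary $u\in\mathcal A$ is a \emph{Haar unitary element} if $\varphi(u^j)=0$ for all $j\ne0$. The \emph{Brown measure} $\mu_x$ of $x\in\mathcal A$ is $1/2\pi$ times the distributional Laplacian of $z\mapsto\varphi(\log|z-x|)$. For a non-zero $x\ge0$, the \emph{$S$-transform} is $S_x(w)=\frac{1+w}{w}\chi_x(w)$, where $\chi_x$ is the inverse function of $\zeta\mapsto\varphi(\zeta x(1-\zeta x)^{-1})$, $\zeta<0$. It is multiplicative under free multiplicative convolution. Independent Haar unitary matrices are asymptotically $*$-free from each other and from bounded deterministic matrices \cite{HP}.

For matrices, $\|\cdot\|$ is the operator norm and $\tr=\frac1n\Tr$. If $M$ has singular values $s_1\ge\cdots\ge s_n$, put
\[
\cN(M,t)=\#\{i:s_i<t\},\qquad f(M)=\frac1n\log|\det M|,\qquad f_\eta(M)=\frac1n\sum_i\log\max(s_i,\eta).
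\]
Clearly $f\le f_\eta$. If $\|M\|,\|M'\|,\eta\le K$, then Weyl's inequalities give
\begin{equation}\label{eq:weyl}
|f_\eta(M)-f_\eta(M')|\le\min\Bigl\{\frac{\|M-M'\|}{\eta},\ \frac{\rank(M-M')}{n}\log\frac K\eta\Bigr\}.
\end{equation}
We write $\rho_t(U)=U^{\otimes t}\otimes\overline U^{\otimes t}$. The matrix $Z$ acts as $\operatorname{diag}(1,-1)$ on the first qubit and trivially on the others. A \emph{polynomial} on $\mathcal U_n$ is a polynomial in the entries and their conjugates.

In the lemmas, $z\ne0$ is fixed and $B$ is any deterministic matrix with $\|B\|\le1$. Positive constants $C,c$ may depend on $z$, but not on $B$, $\ell$ or the division into sites. Exponents of $\ell$ never depend on $z$. We assume that $\ell$ is large in terms of $z$, $\beta$ and these exponents.

\section{Proofs}

We use three known results.

\begin{fact}[{\cite[Theorem 5]{BHH}}]\label{ft:gap}
Let $P_i$ be the orthogonal projection onto the vectors fixed by $\rho_t(g)$ for every unitary $g$ acting on the qubits $i,i+1$. There is an absolute constant $C$ such that every $x$ orthogonal to the $\rho_t(\mathcal U_n)$-invariant vectors satisfies
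\[
\sum_{i=1}^{\ell-1}\|(1-P_i)x\|^2\ge(2t)^{-C}\|x\|^2.
\]
\end{fact}

\begin{fact}[{\cite[Corollary 17]{MM}}]\label{ft:conc}
Let $F$ be a real function of independent Haar elements of $\mathcal U_n$, with Lipschitz constant $K$ for the Hilbert--Schmidt metric. Then $\P(|F-\E F|\ge s)\le2e^{-ns^2/(12K^2)}$.
\end{fact}

\begin{fact}[{\cite{HL}, \cite[Section 4]{HS}}]\label{ft:brown}
Let $b\ge0$ have distribution $\nu$, not a point mass, and let $u$ be a Haar unitary element $*$-free from $b$. Then $\mu_{bu}$ is rotation invariant, and
\[
\mu_{bu}\bigl(\{z:|z|\le S_{b^2}(y-1)^{-1/2}\}\bigr)=y,\qquad\nu(\{0\})<y<1.
\]
\end{fact}

The first two lemmas control the singular values of $z-BU$ above a negative power of $\ell$. The other lemmas lead to Lemma \ref{lem:main}, which shows that the smaller singular values contribute negligibly to $f(z-BU)$.

\begin{lemma}\label{lem:design}
For every $a\ge1$ there is $a'$ with the following property. Let $U$ be a random circuit of depth at least $\ell^{a'+2\beta}$, with weak gates, or with Haar gates and arbitrary sites.
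\begin{enumerate}
\item[(i)] For every polynomial $F$ of degree at most $\ell^a$,
\[
|\E F(U)-\E F(\hU)|\le e^{-\ell^a}\max_{\mathcal U_n}|F|.
\]
\item[(ii)] Let $\phi$ be a real function on $[0,(|z|+1)^2]$ whose supremum norm and Lipschitz constant are at most $\ell^a$. Then $X(U)=\tr\phi(|z-BU|^2)$ satisfies $\E|X(U)-\E X(\hU)|^2\le\ell^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:design}]
Put $t=\lfloor\ell^a\rfloor$. Let $\mathcal P\subset L^2(\mathcal U_n)$ be the space of polynomials of degree at most $t$ and Haar mean zero, so $\dim\mathcal P\le(2n^2+1)^t$. Right translation gives a unitary representation $\rho$ on $\mathcal P$. Each irreducible constituent is non-trivial, and either occurs in $\rho_t$ or is acted on non-trivially by the scalar matrices. In the second case no non-zero vector is fixed by all unitaries on a pair of qubits. Hence the inequality of Fact \ref{ft:gap} holds on $\mathcal P$.

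Let $P_o,P_e$ be the projections onto the vectors fixed by all gates in the first and second half of a layer, respectively. Each pair of adjacent qubits lies within some gate, so
\[
\|(1-P_o)x\|^2+\|(1-P_e)x\|^2\ge\gamma\|x\|^2,\qquad\gamma=(2t)^{-C}/\ell.
\]
Let $E_o,E_e$ be the expectations of $\rho$ over the two half-layers. The operator $E_o$ commutes with $P_o$ and is the identity on its range. We claim that its norm on $\ker P_o$ is at most $1-\kappa$, where $\kappa=c\ell^{-2\beta}$, and likewise for $E_e$.

For Haar gates this is clear, since $E_o=P_o$. For weak gates it suffices to treat a single gate $g$, because the gates of a half-layer commute. Let $x$ be a unit vector orthogonal to the invariants of this copy of $\mathcal U_4$. Some $h\in\mathcal U_4$ has $\|\rho(h)x-x\|\ge1$. A root of $h$ of order $O(1/\epsilon)$ gives $h_0$ with $\|h_0-I\|\le\epsilon/10$ and $\|\rho(h_0)x-x\|\ge c\epsilon$. With $\bar x=\E\rho(g)x$, every $h'\in\mathcal U_4$ therefore satisfies
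\[
\|\rho(h')x-\bar x\|+\|\rho(h'h_0)x-\bar x\|\ge c\epsilon.
\]
If $\|h'-I\|\le\epsilon/2$, both $h'$ and $h'h_0$ lie in the support of $g$, where the density of $g$ is comparable to $\epsilon^{-16}$. Integrating over such $h'$ gives $1-\|\bar x\|^2=\E\|\rho(g)x-\bar x\|^2\ge c\epsilon^2$. This proves the claim.

For a unit vector $x\in\mathcal P$ and $y=E_ox$, we obtain
\[
\|E_ey\|^2\le1-\kappa\|(1-P_o)y\|^2-\kappa\|(1-P_e)y\|^2\le1-\kappa\gamma\|E_ey\|^2.
\]
Thus $\|\E\rho(U)\|\le(1+\kappa\gamma)^{-T/2}$. By translation invariance, evaluation at the identity has norm $(\dim\mathcal P)^{1/2}$ on $\mathcal P$. Part (i) follows.

For (ii), Jackson's theorem approximates $X$ uniformly within $\ell^{-3}$ by a polynomial $X'$ of degree at most $\ell^{a+4}$. The function $X$ is $C\ell^an^{-1/2}$-Lipschitz, so Fact \ref{ft:conc} gives $\operatorname{Var}X(\hU)\le C\ell^{2a}n^{-2}$. Now apply (i), with $a+5$ in place of $a$, to $(X'-\E X(\hU))^2$.
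\end{proof}

The next estimate comes from a Schwinger--Dyson equation of the kind used in \cite{GKZ}.

\begin{lemma}\label{lem:wegner}
Let $M=z-B\hU$ and $n^{-1/4}\le t\le1$. Then
\[
\E\,t\tr(M^*M+t^2)^{-1}\le C,\qquad\E\,\cN(M,t)\le Ctn,\qquad\P(\cN(M,t)>Ctn)\le2e^{-cn}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:wegner}]
We may take $M=X-B$ with $X=z\hU$, as this does not change the law of the singular values. Put
\[
G=(M^*M+t^2)^{-1},\quad G'=(MM^*+t^2)^{-1},\quad K=XGM^*,\quad g=t\tr G,\quad h=\tr K.
\]
Differentiate $\E K$ under $X\mapsto e^{sA}X$, where $A^*=-A$. Invariance gives
\[
\E\bigl[AK-t^2XGX^*AG'-KAK\bigr]=0.
\]
By complex linearity this holds for every $A$. Take $A=e_ie_j^*$, extract the entry $(i,j)$, and sum over $i,j$. Since $\tr G'=\tr G$, the result is
\[
|z|^2\E g^2=\E(h-h^2)\le\tfrac14+\E(\operatorname{Im}h)^2.
\]
The derivative of $\tr\log(M^*M+t^2)$ under $X\mapsto e^{is}X$ is $-2\operatorname{Im}h$, so $\E\operatorname{Im}h=0$. Both $g$ and $h$ are $Ct^{-2}n^{-1/2}$-Lipschitz in $\hU$. Fact \ref{ft:conc} therefore gives $\E(\operatorname{Im}h)^2\le C/n$. Hence $\E g\le C$, and $\P(g>C+1)\le2e^{-cn}$. Finally, $\cN(M,t)\le2tng$.
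\end{proof}

The following two lemmas pass from one good choice of gates to a typical choice.

\begin{lemma}\label{lem:cartan}
Let $\psi$ be holomorphic on $|\zeta|<2$, with $|\psi|\le K$ and $\psi(0)\ne0$. If $s$ is a random variable in $[0,1]$ with density at most $D$, then
\[
\E\log\frac K{|\psi(s)|}\le C\log(2D)\,\log\frac K{|\psi(0)|}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cartan}]
The function $\log(K/|\psi|)$ is the sum of a non-negative harmonic function and the Green functions $\mathcal G_w(\zeta)=\log\frac{|4-\bar w\zeta|}{2|\zeta-w|}$, over the zeros $w$ of $\psi$. Harnack's inequality on $|\zeta|<3/2$ handles the harmonic part and the terms with $|w|\ge3/2$. If $|w|<3/2$, then $\mathcal G_w(0)\ge\log(4/3)$, while $\E\mathcal G_w(s)\le\E\log(3/|s-w|)\le C\log(2D)$.
\end{proof}

\begin{lemma}\label{lem:remez}
Let $n=Qd$, let $X_0,\ldots,X_L$ be fixed $n\times n$ matrices, and put
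\[
\Psi(g_1,\ldots,g_L)=\det\bigl(z-X_L(g_L\otimes I_d)X_{L-1}\cdots X_1(g_1\otimes I_d)X_0\bigr).
\]
Let $\Psi^*(g)$ be the maximum of $|\Psi(g')|$ over the tuples of $Q\times Q$ matrices with $\|g_s'\|\le2$ and $\rank(g_s'-g_s)\le r$ for all $s$. If the $g_s$ are independent Haar elements of $\mathcal U_Q$, then
\[
\E\log\frac{\Psi^*(g)}{|\Psi(g)|}\le CLrd\log(2Q).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:remez}]
Jensen's formula in the phase of $g_1$ gives $\E\log|\Psi(g)|\ge n\log|z|$, so the expectations involved are finite.

Fix $g$, and write a maximizer as $g_s'=h_sg_s$. Then $h_s=h_s'\oplus I$, where $\|h_s'\|\le2$ and $h_s'$ acts on the span of the ranges of $h_s-I$ and $h_s^*-I$. This span has dimension at most $2r$. Replacing every $h_s'$ by $\zeta h_s'/2$ makes $\Psi$ a polynomial of degree at most $2Lrd$ in $\zeta$. Its modulus at $\zeta=2$ is at most $4^{Lrd}$ times its maximum on $|\zeta|=1$. By the maximum principle in the singular values, the resulting contractions can be replaced by unitaries without decreasing $|\Psi|$. Thus there are unitaries $h_s$ with $\rank(h_s-I)\le2r$ and
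\[
|\Psi(h_1g_1,\ldots,h_Lg_L)|\ge4^{-Lrd}\Psi^*(g).
\]

Each such $h_s$ is a product of $2r$ matrices $I+(\omega-1)xx^*$, with $|\omega|=1$ and $\|x\|=1$. Regard $\Psi(h_1g_1,\ldots,h_Lg_L)$ as a function of all these $\omega$ and $x$. There are $4Lr$ variables, each ranging over a sphere of real dimension less than $2Q$. Since $xx^*\otimes I_d$ factors through $\C^d$, the function is a polynomial of degree at most $2d$ in the real coordinates of each variable.

Any polynomial $F$ of degree at most $2d$ on such a sphere satisfies
\begin{equation}\label{eq:sphere}
\E\log|F|\ge\log\max|F|-Cd\log(2Q).
\end{equation}
To see this, let $x_0$ be a maximizer. A uniform point has the form $\cos(\pi s)x_0+\sin(\pi s)y$, where $y$ is a unit vector orthogonal to $x_0$ over the reals, and $s\in[0,1]$ is independent of $y$ with density at most $C\sqrt Q$. For fixed $y$, $F$ is a trigonometric polynomial in $\pi s$, bounded by $e^{4\pi d}|F(x_0)|$ for complex $|s|<2$. So Lemma \ref{lem:cartan} gives \eqref{eq:sphere}.

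Now make the $4Lr$ variables independent and uniform, and apply \eqref{eq:sphere} to one at a time. Then average over $g$. The matrices $h_sg_s$ are again independent and Haar, which proves the lemma.
\end{proof}

We now prepare the construction of a good choice of gates. Small singular values will be removed by repeating the following step.

\begin{lemma}\label{lem:step}
Let $0<\delta,\sigma\le1$ and $r=\cN(M,\delta)$. Let $\Pi,\Pi'$ be the projections onto the spans of the left and right singular vectors of $M$ with singular values below $\delta$. Suppose that $\|X\|\le1$ and that $\Pi X\Pi'$ has at least $m$ singular values $\ge\sigma$. Put $\theta=\sigma\delta/100$ and $\delta'=\sigma^2\delta/300$. If $\|M'-M-\theta X\|\le\theta^2$, then
\[
\min\{\cN(M,\delta'),\cN(M',\delta')\}\le r-m/2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
In singular bases write $M=M_{11}\oplus M_{22}$, where $M_{22}$ carries the $r$ small singular values. Since $\|M'-M\|\le2\theta$, we have $\|(M'_{11})^{-1}\|\le2/\delta$. The Schur complement $\Sigma=M'_{22}-M'_{21}(M'_{11})^{-1}M'_{12}$ satisfies
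\[
\|\Sigma-M_{22}-\theta X_{22}\|\le\theta^2+8\theta^2/\delta\le\theta\sigma/10.
\]
So $\Sigma-M_{22}$ has at least $m$ singular values $\ge0.9\,\theta\sigma$. By Weyl's inequalities, one of $\Sigma$ and $M_{22}$ has at least $m/2$ singular values $\ge0.45\,\theta\sigma$. If $M_{22}$ does, the bound holds for $M$. If $\Sigma$ does, it holds for $M'$, because $M'$ is obtained from $M'_{11}\oplus\Sigma$ by two triangular factors whose inverses have norm at most $1+4\theta/\delta\le1.04$.
\end{proof}

Two moments suffice to find a suitable direction $X$.

\begin{lemma}\label{lem:pz}
There is an absolute constant $c_0>0$ such that the following holds for every large power of two $m$. Let $\Pi,\Pi'$ be projections of rank $r\ge1$ in $\C^m$, and put $\Phi_j(Y)=\frac1r\Tr(\Pi Y\Pi'Y^*)^j$. Let $Y_0$ be either $\hU$ or $\hU Z\hU^*$, with $\hU$ Haar in $\mathcal U_m$. If a random unitary $Y$ satisfies $|\E\Phi_j(Y)-\E\Phi_j(Y_0)|\le m^{-3}$ for $j=1,2$, then for some value of $Y$ the matrix $\Pi Y\Pi'$ has at least $2c_0r$ singular values $\ge1/(2\sqrt m)$.
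\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pz}]
The expectation of $Y_0\Pi'Y_0^*$ is $(r/m)I$ in the first case and $(mrI-\Pi')/(m^2-1)$ in the second. So $\E\Phi_1(Y_0)\ge r/(m+1)$. For unit vectors $x,y$, the function $\operatorname{Re}x^*Y_0y$ has mean zero and is $2$-Lipschitz in $\hU$. Fact \ref{ft:conc} and $1/4$-nets of the two ranges give
\[
\P(\|\Pi Y_0\Pi'\|\ge2s)\le2\cdot9^{4r}e^{-ms^2/48}.
\]
Hence $\E\Phi_2(Y_0)\le Cr^2/m^2$. Let $\xi$ be chosen uniformly among the $r$ largest squared singular values of $\Pi Y\Pi'$. Then $\E\xi\ge r/(2m)$ and $\E\xi^2\le Cr^2/m^2$. By the Paley--Zygmund inequality, $\P(\xi\ge1/(4m))$ is bounded below by an absolute constant.
\end{proof}

Call a set $\cY$ of unitary matrices \emph{$\sigma$-rich} if, for any two projections $\Pi,\Pi'$ of equal rank $r$, there is $Y\in\cY$ such that $\Pi Y\Pi'$ has at least $c_0r$ singular values $\ge\sigma$. We fix
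\[
J=\lceil2\ell/c_0\rceil,\qquad\text{so that}\qquad n(1-c_0/2)^J<1.
\]
The next lemma shows that changing only the gates at one end of the chain produces a rich set.

\begin{lemma}\label{lem:rich}
There is an absolute integer $a_1$ with the following property. Take a circuit with Haar gates and arbitrary sites on $\ell'\in[\ell/2,\ell]$ qubits, of depth $L=\ell^{a_1}$. Let $\cY$ be the set of matrices obtained by replacing its $L$ gates on the sites $(1,2)$ by arbitrary unitaries. Then $\cY$ is $1/(2\sqrt n)$-rich with probability at least $1-1/n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rich}]
Put $m=2^{\ell'}$. Choose $a_1$ so that the circuit splits into $R=50\ell$ consecutive parts $V_1,\ldots,V_R$, each deep enough for Lemma \ref{lem:design}(i) with $a=2$. For $\xi\in\{0,1\}^R$ put
\[
Y_\xi=Z^{\xi_R}V_R\cdots Z^{\xi_1}V_1.
\]
Each $Z$ can be absorbed into a gate on the sites $(1,2)$, so $Y_\xi\in\cY$.

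Let $\rho$ be the restriction of $\rho_2$ to the orthogonal complement of its invariant vectors. Its constituents are copies of the adjoint representation and four further irreducible representations. These four arise from the products of $\operatorname{Sym}^2$ or $\wedge^2$ with $\overline{\operatorname{Sym}^2}$ or $\overline{\wedge^2}$, by removing one adjoint and at most one trivial summand. The characters of $\operatorname{Sym}^2$, $\wedge^2$ and the adjoint at $Z$ are $m/2$, $-m/2$ and $-1$. Thus every constituent has $\chi(Z)/\chi(I)=O(m^{-2})$.

Let $\mathcal E$ be the projection $(1+\rho(Z))/2$. By Schur's lemma, $\E\|\mathcal E\rho(\hU)x\|^2=(\frac12+O(m^{-2}))\|x\|^2$. Lemma \ref{lem:design}(i) then gives $\E\|\mathcal E\rho(V_i)x\|^2\le0.6\|x\|^2$. The average of $\rho(Y_\xi)$ over $\xi$ is $\mathcal E\rho(V_R)\cdots\mathcal E\rho(V_1)$. Its squared Hilbert--Schmidt norm has expectation at most $n^4(0.6)^{50\ell}\le n^{-32}$. So with probability at least $1-1/n$ this average has norm at most $n^{-15}$.

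On this event, the average over $\xi$ of each monomial of bidegree $(2,2)$ in $Y_\xi$ is within $n^{-15}$ of its Haar mean. For any $\Pi,\Pi'$, each of $\Phi_1,\Phi_2$ is a sum of at most $m^8$ such monomials with coefficients bounded by $1$; for $\Phi_1$, insert a factor $YY^*$. Lemma \ref{lem:pz} therefore applies to all pairs $\Pi,\Pi'$ at once.
\end{proof}

In case (H) our correction will act through a small subspace. We need that subspace to detect every approximate null vector.

\begin{lemma}\label{lem:hautus}
For every $a\ge1$ there is $a'$ with the following property. Let $p\in[\ell,\ell^a]$ be a power of two, $n'=n/p$ and $\eta=p^{-3}$. Let $V^0$ be unitary on a subspace $\cH\subset\C^n$ and zero on $\cH^\perp$, and let $\iota:\C^{n'}\to\cH$ be an isometry. Let $W_1,W_2$ be independent circuits with Haar gates, of depth at least $\ell^{a'}$. Put
\[
M=z-BW_2V^0W_1,\qquad\Gamma_1=\iota^*W_1,\qquad\Gamma_2=BW_2\iota.
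\]
Then, with probability at least $1-1/n$,
\begin{equation}\label{eq:hautus}
M^*M+\Gamma_1^*\Gamma_1\ge\eta^2\qquad\text{and}\qquad MM^*+\Gamma_2\Gamma_2^*\ge\eta^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hautus}]
Suppose first that $W_1,W_2$ are Haar in $\mathcal U_n$. We show that \eqref{eq:hautus} holds with $4\eta^2$ in place of $\eta^2$, outside an event of probability $e^{-\sqrt n}$.

Let $O$ be an independent Haar unitary of $\cH$, and let $O'=V^0O^*(V^0)^*$ on $\cH$. Extend both by the identity on $\cH^\perp$. Replacing $(W_1,W_2)$ by $(OW_1,W_2O')$ preserves their joint law and leaves $M$ unchanged. It turns $\Gamma_1$ into $\iota^*OW_1$.

Put $t=p^{-2}$, and let $\mathcal V$ be spanned by the right singular vectors of $M$ with singular values below $t$. By Lemma \ref{lem:wegner}, $\dim\mathcal V\le Cn'/p$ outside an event of probability $2e^{-cn}$. For $v\in\mathcal V$, the projection $\Pi_\cH$ onto $\cH$ satisfies
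\[
\|\Pi_\cH W_1v\|\ge\|zv-Mv\|\ge\tfrac12|z|\,\|v\|.
\]
For a fixed unit vector $x\in\cH$, the $1$-Lipschitz function $\|\iota^*Ox\|$ has mean square $\tau^2=n'/\dim\cH\ge1/p$. By Fact \ref{ft:conc}, it lies in $[0.9\tau,1.1\tau]$ outside an event of probability $2e^{-cn'}$. The unit sphere of $\Pi_\cH W_1\mathcal V$ has a $1/4$-net with at most $e^{Cn'/p}$ points. So, outside an event of probability $e^{-cn'}$, we have $\|\iota^*Ox\|\ge\tau/2$ on this whole sphere. Thus $\|\Gamma_1v\|\ge\kappa\|v\|$ on $\mathcal V$, where $\kappa=|z|/(4\sqrt p)$.

Write any unit vector as $v=v_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$. If $\|v_2\|\ge\kappa/4$, then $\|Mv\|\ge t\kappa/4\ge2\eta$. Otherwise $\|\Gamma_1v\|\ge\kappa/2\ge2\eta$. This gives the first inequality. The second follows in the same way from the left singular vectors $u$: they satisfy $\|\Pi_\cH W_2^*B^*u\|\ge\frac12|z|\|u\|$, the replacement turns $\Gamma_2^*$ into $\iota^*O'^*W_2^*B^*$, and $O'$ is Haar on $\cH$.

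Now let $W_1,W_2$ be circuits, and let $H$ be either left side of \eqref{eq:hautus}. Then $0\le H\le K$ for $K=(|z|+1)^2+1$. Put
\[
j=\ell^2p^6,\qquad F=\Tr(1-H/K)^j\in[0,n],\qquad\lambda=(1-\eta^2/K)^j\in[e^{-\ell^2},e^{-\ell^2/K}].
\]
The function $F$ is a polynomial of degree at most $2j$ in each $W_i$. The Haar case and two applications of Lemma \ref{lem:design}(i) give $\E F\le n\lambda^4+3ne^{-\ell^3}$, for a suitable $a'$. If $H\ge\eta^2$ fails, then $F\ge\lambda$. By Markov's inequality this has probability at most $1/(2n)$.
\end{proof}

We can now prove the main estimate.

\begin{lemma}\label{lem:main}
There is an absolute constant $a_0$ such that, if $C_0$ is large enough, every admissible circuit $U$ satisfies
\[
\P\bigl(f_\eta(z-BU)-f(z-BU)\ge1/\ell\bigr)\le C\ell^{-2}
\]
for a deterministic $\eta\in[\ell^{-a_0},\ell^{-1}]$ that does not depend on $B$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main} in case (H)]
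Let $L=\ell^{a_1}$, let $p$ be the power of two in $[L\ell^6,2L\ell^6)$, and put $n'=n/p$ and $\eta=p^{-3}$. Write $U=W_2VW_1$, where $V$ has depth $L$. For large $C_0$, the circuits $W_1,W_2$ can be taken deep enough for Lemma \ref{lem:hautus}, and the first site has dimension at least $2p$.

\emph{Step 1: a workspace.} Separate the first $\log_2p$ qubits, so that $\C^n=\C^p\otimes\C^{n'}$. Only the gates on the sites $(1,2)$ act on $\C^p$. Denote those occurring in $V$ by $g_1,\ldots,g_L\in\mathcal U_Q$. Then
\[
V=(I_p\otimes G_L)(g_L\otimes I)\cdots(I_p\otimes G_1)(g_1\otimes I),
\]
where $G_s$ collects the other gates of layer $s$.

Let $e_0,\ldots,e_{p-1}$ be the standard basis of $\C^p$, let $\mathcal F=\operatorname{span}(e_1,\ldots,e_J)$, and put $E=\mathcal F\otimes\C^{Q/p}\subset\C^Q$. The gate $g_s$ maps $E^\perp\cap g_s^{-1}E^\perp$ isometrically into $E^\perp$. Extend this restriction to a unitary of $E^\perp$, measurably by Gram--Schmidt, and then by zero on $E$. Call the result $g_s^0$. Then $\rank(g_s^0-g_s)\le2JQ/p$.

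Replacing each $g_s$ by $g_s^0$ turns $V$ into a matrix $V^0$ which is unitary on $\cH=\mathcal F^\perp\otimes\C^{n'}$ and zero on $\cH^\perp$. It is independent of $W_1,W_2$. Put $\iota x=e_0\otimes x$, define $M,\Gamma_1,\Gamma_2$ as in Lemma \ref{lem:hautus}, and let
\[
\cY=\{G_L(c_L\otimes I)\cdots G_1(c_1\otimes I):c_1,\ldots,c_L\in\mathcal U_{Q/p}\}\subset\mathcal U_{n'}.
\]
Take any $Y_1,\ldots,Y_J\in\cY$, where $Y_j$ is given by the unitaries $c_{s,j}$, and any $\theta_j\ge0$ with $\sum_j\theta_j\le1$. Define
\begin{align*}
g_1'&=g_1^0+\sum_{j=1}^J\sqrt{\theta_j}\,e_je_0^*\otimes c_{1,j},\\
g_s'&=g_s^0+\sum_{j=1}^Je_je_j^*\otimes c_{s,j}\qquad(1<s<L),\\
g_L'&=g_L^0+\sum_{j=1}^J\sqrt{\theta_j}\,e_0e_j^*\otimes c_{L,j}.
\end{align*}
These matrices satisfy
\begin{equation}\label{eq:near}
\|g_s'\|\le2,\qquad\rank(g_s'-g_s)\le3JQ/p.
\end{equation}
The intermediate layers preserve $\cH$ and each $e_j\otimes\C^{n'}$. So with the gates $g_s'$, the matrix $V$ becomes $V^0+\iota(\sum_j\theta_jY_j)\iota^*$. Consequently $z-BU$ becomes $M_J$, where
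\[
M_j=M-\Gamma_2(\theta_1Y_1+\cdots+\theta_jY_j)\Gamma_1,\qquad0\le j\le J.
\]

\emph{Step 2: removing the small singular values.} Let $\Omega$ be the event that $\cY$ is $1/(2\sqrt n)$-rich and \eqref{eq:hautus} holds. Apply Lemma \ref{lem:rich} to the chain with its first $\log_2p$ qubits removed, and Lemma \ref{lem:hautus} conditionally on $V$. They give $\P(\Omega)\ge1-2/n$. Put $\delta_j=\frac\eta2(300n^2)^{-j}$. On $\Omega$, we choose $Y_j$ and $\theta_j\in\{0,\delta_{j-1}/(100n)\}$ inductively so that
\begin{equation}\label{eq:decay}
\cN(M_j,\delta_j)\le(1-c_0/2)\,\cN(M_{j-1},\delta_{j-1}).
\end{equation}
Any such choice has $\sum_j\theta_j\le1$.

Let $r,\Pi,\Pi'$ be as in Lemma \ref{lem:step} for $M_{j-1}$ and $\delta_{j-1}$. If $r=0$, take $\theta_j=0$. Otherwise, for a unit vector $v\in\ran\Pi'$, \eqref{eq:hautus} gives
\[
\eta\le\|Mv\|+\|\Gamma_1v\|\le\|M_{j-1}v\|+2\|\Gamma_1v\|\le\eta/2+2\|\Gamma_1v\|.
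\]
So $\Gamma_1$ is bounded below by $\eta/4$ on $\ran\Pi'$. Likewise $\Gamma_2^*$ is bounded below by $\eta/4$ on $\ran\Pi$. Apply richness to the projections onto $\Gamma_2^*\ran\Pi$ and $\Gamma_1\ran\Pi'$, which both have rank $r$. We obtain $Y_j$ such that $\Pi\Gamma_2Y_j\Gamma_1\Pi'$ has at least $c_0r$ singular values $\ge\eta^2/(32\sqrt n)\ge1/n$. Lemma \ref{lem:step}, with $X=-\Gamma_2Y_j\Gamma_1$ and $\sigma=1/n$, gives \eqref{eq:decay} for one of the two values of $\theta_j$.

By the choice of $J$, all singular values of $M_J$ are at least $\delta_J\ge e^{-C\ell^2}$.

\emph{Step 3: comparison.} On $\ker\Gamma_1$ we have $M_J=M$, which is bounded below there by $\eta$. Hence $\cN(M_J,\eta)\le n'$, and $f(M_J)\ge f_\eta(M_J)-C\ell^2/p$. By \eqref{eq:near}, $M_J-(z-BU)$ has rank at most $3LJn/p$. Both matrices have norm at most $|z|+2$. So \eqref{eq:weyl} yields
\begin{equation}\label{eq:good}
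f(M_J)\ge f_\eta(z-BU)-CL\ell^2/p\ge f_\eta(z-BU)-C\ell^{-4}\qquad\text{on }\Omega.
\end{equation}
Condition on all gates other than $g_1,\ldots,g_L$, and apply Lemma \ref{lem:remez} to $\Psi=\det(z-BU)$, with $r=3JQ/p$ and $d=n/Q$. The non-negative random variable $\frac1n\log\Psi^*-f(z-BU)$ has expectation at most $CLJ\ell/p\le C\ell^{-4}$. On $\Omega$ we have $\frac1n\log\Psi^*\ge f(M_J)$, by \eqref{eq:near}. The result follows from \eqref{eq:good} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main} in case (W)]
Call a deterministic circuit \emph{weak} if its gates have the form $e^{iH}$ with $H=H^*$ and $\|H\|\le\epsilon$. Let $L_1$ be a fixed integer power of $\ell$ such that Lemma \ref{lem:design}(i), with $a=2$, holds for Haar gates at depth $L_1$. Put $D=\ell^3L_1$ and $\eta=D^{-4}$. For large $C_0$ we have $\epsilon\le D^{-8}$.

\emph{Step 1: a rich set.} Let $\cY$ consist of the matrices $VZV^*$, where $V$ is a weak circuit of depth $L_1$. We claim that $\cY$ is $e^{-C\ell^2L_1}$-rich.

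Let $\Pi,\Pi'$ have rank $r\ge1$. By Lemmas \ref{lem:design} and \ref{lem:pz}, there is a circuit $V$ of depth $L_1$, with gates $e^{iH_s}$ and $\|H_s\|\le\pi$, such that $|\det(A^*VZV^*A')|\ge n^{-m}$. Here $m\ge2c_0r$, and $A,A'$ are suitable isometries from $\C^m$ into $\ran\Pi$ and $\ran\Pi'$. Let $V_\zeta$ have the gates $e^{i(1-\zeta)H_s}$, and put $\psi(\zeta)=\det(A^*V_\zeta ZV_\zeta^{-1}A')$. Then $|\psi|\le e^{Cm\ell L_1}$ on $|\zeta|<2$.

Apply Lemma \ref{lem:cartan} with the uniform law on $[1-\epsilon/\pi,1]$. Since $\log(2\pi/\epsilon)\le\ell$, some $\zeta$ in this interval has $|\psi(\zeta)|\ge e^{-Cm\ell^2L_1}$. The circuit $V_\zeta$ is weak. The $m$ singular values whose product is $|\psi(\zeta)|$ are at most $1$, so at least half of them are $\ge e^{-2C\ell^2L_1}$. This proves the claim.

\emph{Step 2: removing the small singular values.} If $Y=VZV^*\in\cY$ and $0\le\theta\le\epsilon$, then $e^{i\theta Y}=Ve^{i\theta Z}V^*$ is a weak circuit of depth $2L_1+2$, after padding with identity gates. Write $U=V(\bH)W$, where $V(\bH)$ consists of the last $J(2L_1+2)$ layers and $\bH$ lists their Hermitian generators. Then $\bH$ is uniform on a convex body $\mathcal K$ of real dimension $d\le D$. Put $M(\bH)=z-BV(\bH)W$, and fix $W$.

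Set $V_0=I$, $V_j=V_{j-1}e^{i\theta_jY_j}$, $M_j=z-BV_jW$ and $\delta_j=\eta(300e^{2D})^{-j}$. We again arrange \eqref{eq:decay}. With $r,\Pi,\Pi'$ as before, $V_{j-1}^*B^*$ is bounded below by $|z|/2$ on $\ran\Pi$. Richness gives $Y_j\in\cY$ such that, for $X=-iBV_{j-1}Y_jW$, the matrix $\Pi X\Pi'$ has at least $c_0r$ singular values $\ge e^{-D}$. Also $\|M_j-M_{j-1}-\theta_jX\|\le\theta_j^2$. Lemma \ref{lem:step} gives \eqref{eq:decay} for some $\theta_j\le e^{-D}\le\epsilon$. Thus there is $\bH^*\in\mathcal K$ such that all singular values of $M(\bH^*)$ are at least $e^{-C\ell D}$.

\emph{Step 3: comparison.} Consider the complex points $\bH^*+\zeta(\bH'-\bH^*)$, with $\bH'\in\mathcal K$ and $|\zeta|<2$. At each of them $\|V-I\|\le e^{5\epsilon D}-1\le10D^{-7}$. By \eqref{eq:weyl}, at all these points
\[
\Lambda-20D^{-3}\le f_\eta(M)\le\Lambda,\qquad\text{where }\Lambda=f_\eta(z-BW)+10D^{-3}.
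\]
Let $\Omega$ be the event $\cN(z-BW,2\eta)\le nD^{-3}$. Apply Lemma \ref{lem:wegner} and Lemma \ref{lem:design}(ii) with $\phi(x)=t/(x+t^2)$ and $t=2\eta$. For large $C_0$ they give $\E\,\cN(z-BW,2\eta)\le C\eta n$. So $\P(\Omega)\ge1-C/D$. On $\Omega$ we have $\cN(M(\bH^*),\eta)\le nD^{-3}$, and therefore
\[
\Lambda-f(M(\bH^*))\le C\ell D^{-2}.
\]
In polar coordinates about $\bH^*$, a uniform point of $\mathcal K$ is $\bH^*+s(\bH'-\bH^*)$, where $\bH'\in\partial\mathcal K$ and, given $\bH'$, $s$ has density $ds^{d-1}\le D$. Apply Lemma \ref{lem:cartan} to $\det M$ on each such line, with $K=e^{n\Lambda}$. On $\Omega$ this gives
\[
\E[\Lambda-f(z-BU)\mid W]\le C\ell D^{-2}\log(2D)\le C/D.
\]
Since $f(z-BU)\le f_\eta(z-BU)\le\Lambda$ and $D\ge\ell^3$, Markov's inequality completes the proof.
\end{proof}

It remains to identify the limits.

\begin{proof}[Proof of Theorem \ref{thm:ring}]
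After rescaling, $\|B_n\|\le1$. Fix $z\ne0$ and take $\eta$ from Lemma \ref{lem:main}. Put $F_n(t)=\E[f_t(z-B_n\hU)\mid B_n]$, with $\hU$ independent of $B_n$. Conditionally on $B_n$, apply Lemma \ref{lem:main}, and also Lemma \ref{lem:design}(ii) with $\phi(x)=\frac12\log\max(x,\eta^2)$; the latter is allowed when $C_0$ is large. The bounds are uniform in $B_n$ and summable in $\ell$. By the Borel--Cantelli lemma,
\[
f(z-B_nU_n)-F_n(\eta)\to0\qquad\text{almost surely}.
\]
For fixed $t\in(0,1)$ and large $\ell$, Lemma \ref{lem:wegner} gives
\[
0\le F_n(t)-F_n(\eta)=\int_\eta^t\frac{\E[\cN(z-B_n\hU,s)\mid B_n]}{ns}\,ds\le Ct.
\]
By the invariance of $\hU$, $F_n(t)$ depends only on the singular values of $B_n$. So asymptotic freeness gives $F_n(t)\to\varphi(\log\max(|z-bu|,t))$ almost surely. Letting $t\downarrow0$, we conclude that
\[
f(z-B_nU_n)\to\varphi(\log|z-bu|)\qquad\text{almost surely}.
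\]
By Fubini's theorem, almost surely this holds for almost every $z$. The left sides are logarithmic potentials of probability measures on the closed unit disk, so they are bounded in $L^2_{\rm loc}(\C)$. Hence the convergence holds in $L^1_{\rm loc}(\C)$. Taking Laplacians proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Let $\Pi_i$ be the projection onto the first $n_i$ coordinates, and put
\[
B_n=\Pi_1U^{(1)}\Pi_2\cdots U^{(k-1)}\Pi_k.
\]
This contraction is independent of $U^{(k)}$. The eigenvalues of $B_nU^{(k)}$ are those of $A_1\cdots A_k$, together with $n-n_1$ zeros.

Suppose for a moment that the circuits are replaced by Haar matrices. Then $\tr(B_n^*B_n)^j$ has variance $O(n^{-2})$, by Fact \ref{ft:conc}. Its mean tends to the $j$-th moment of the free multiplicative convolution of the measures $(1-\alpha_i^{-1})\delta_0+\alpha_i^{-1}\delta_1$, $1\le i\le k$. Apply Lemma \ref{lem:design}(i), one circuit at a time, to the squared deviation from that mean. The Borel--Cantelli lemma gives the same limit almost surely for the circuits.

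So Theorem \ref{thm:ring} applies, with $b^2$ distributed as this convolution. Its atom at zero is $\max_i(1-\alpha_i^{-1})=1-\alpha_1^{-1}$, and, as in \cite{AB},
\[
S_{b^2}(w)=\prod_{i=1}^k\frac{\alpha_i(1+w)}{1+\alpha_iw}=S(\alpha_1w).
\]
Removing the $n-n_1$ zeros shows that $A_1\cdots A_k$ has an LSD $\mu_k$, with $\mu_{bu}=(1-\alpha_1^{-1})\delta_0+\alpha_1^{-1}\mu_k$. Fact \ref{ft:brown}, with $y=1+w/\alpha_1$, gives the stated formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:square}]
Here $S(w)=\bigl(\frac{\alpha+w}{1+w}\bigr)^k$. The equation $t=S(w)^{-1/2}$ gives $1+w=(\alpha-1)t^{2/k}/(1-t^{2/k})$. For $k=1$, differentiate in $t$ and divide by $2\pi t$.
\end{proof}

\end{document}
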